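# Infinite-horizon Off-Policy Evaluation without Knowing Which Policy Acted

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward off-policy evaluation from trajectories generated by $m$ behavior policies, when the data do not record which policy generated which trajectory and only functions of the state are modeled. Such data are usually treated as coming from one mixed policy, which is assumed to be learnable. We determine what is possible without this assumption, and find a threshold at the mixing time $\tau$. For trajectories shorter than a constant fraction of $\tau$, every estimator has constant worst-case error at every sample size, even with two known behavior policies. For trajectories longer than $m\tau$ times a polylogarithmic factor, we construct signed pseudo-labels that recover the root-$N$ guarantee available with true labels. No separation between the policies is needed, and the bounds do not depend on the number of states. When the behavior policies and their proportions are also unknown, the same trajectory length gives the rate $N^{-1/4}$ up to logarithms.

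## 1 Introduction

Logged decisions rarely come from a single decision maker. A hospital database combines the practice of many clinicians, and a recommendation log combines several versions of a system. The identity of the decision maker is often lost or deliberately removed. We would still like to use these logs to estimate the long-run reward of a new policy.

With one known behavior policy, this can be done by learning a correction to the stationary state distribution (Liu et al., 2018). Chen et al. (2020) extend the approach to unlabeled data from policies $\pi_1,\dots,\pi_m$ with proportions $w_j$ and stationary distributions $d_j$. They observe that a pooled transition looks as if it came from the *mixed policy*
$$\pi_0(a|s)=\frac{\sum_j w_jd_j(s)\pi_j(a|s)}{\sum_j w_jd_j(s)}.\tag{1}$$
Their method, EMP, estimates $\pi_0$, and their analysis assumes that it lies in a given parametric family. But $\pi_0$ depends on the unknown dynamics, and it can be arbitrarily complicated even when every $\pi_j$ is known. This leaves open whether the state-based approach survives the loss of the labels.

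In this paper we show that the answer depends on the trajectory length $T$. Write $N$ for the total number of transitions.

1. For $T$ of order $\tau/4$, no estimator is uniformly consistent, even with two known policies (Theorem 1). This includes independent pooled transitions in an MDP with constant mixing time.
2. For $T\gtrsim m\tau\log^6N$, with known policies and proportions, our method of *extrapolated posterior labels* (EPL) attains the error bound of the estimator that sees the labels, with $\tau$ replaced by $\tau+\log N$ (Theorem 2). The bound does not depend on $m$.
3. For the same $T$, evaluation has polynomial sample complexity when the policies are only known to lie in a class and the proportions are unknown (Theorem 3).

The positive results hold even when the policies are too close for the labels to be recovered. The main idea is that the posterior of the label would not involve the unknown dynamics if the trajectory were a closed loop. We show how to compute averages over closed loops from ordinary trajectories, with exponentially small bias.

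## 2 Background and Related Work

### 2.1 Infinite-horizon Evaluation from Unlabeled Trajectories

The MDP has a countable state space $S$, a finite action space, an unknown reward $r(s,a)\in[-1,1]$ and an unknown kernel $P(s'|s,a)$. We want the average reward $R_\pi$ of a known target policy $\pi$.

We observe $n$ independent trajectories of $T$ transitions $o_t=(s_t,a_t,r_t,s_{t+1})$, and put $N=nT$. Trajectory $i$ starts from $d_{J_i}$ and follows $\pi_{J_i}$. The labels $J_1,\dots,J_n$ are fixed and unobserved. Let $w_j>0$ be the fraction of labels equal to $j$, and let $d_0=\sum_jw_jd_j$.

**Assumption 1 (mixing and overlap).** There are a known integer $\tau$ and a constant $K$ such that, for each $j$, we have $\pi(a|s)\le K\pi_j(a|s)$ for all $s,a$, and the state kernel $P_j$ of $\pi_j$ satisfies $\sup_s\|P_j^t(s,\cdot)-d_j\|_{TV}\le2^{-\lfloor t/\tau\rfloor}$ for all $t$.

**Assumption 2 (state-based models).** We are given finite classes $\Omega$ of functions $S\to[0,B]$ and $\mathcal V$ of functions $S\to[-H,H]$, with $B,H\ge1$. For some $\omega^*\in\Omega$, the measure $\omega^*d_0$ is a stationary distribution of $\pi$. Some $V^*\in\mathcal V$ satisfies $V^*(s)+R_\pi=\mathbb E_{a\sim\pi}[r+V^*(s')\mid s]$ for all $s$.

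We write $L=\log(4|\Omega||\mathcal V|)$. The letter $C$ denotes absolute constants.

### 2.2 Evaluation via State Distribution Corrections

For a function $\phi$ of one transition, define
$$\psi(\phi)=\mathbb E_{s\sim d_0,\;a\sim\pi(\cdot|s),\;s'\sim P(\cdot|s,a)}\,\phi(s,a,r,s').$$
Put $\delta_V=r+V(s')-V(s)$. Let $\Phi$ consist of the functions $\omega(s)/(3BH)$ and $\omega(s)\delta_V/(3BH)$ for $\omega\in\Omega$ and $V\in\mathcal V$. They are bounded by one, and $\log(2|\Phi|)\le L$. Given estimates $\hat\psi$ on $\Phi$, extended by scaling, solve
$$(\hat\omega,\hat R)\in\arg\min_{\omega\in\Omega,\;R\in[-1,1]}\Big\{|\hat\psi(\omega)-1|+\max_{V\in\mathcal V}|\hat\psi(\omega\delta_V)-R|\Big\}.\tag{2}$$

**Proposition 1.** Under Assumption 2, $|\hat R-R_\pi|\le12BH\max_{\phi\in\Phi}|\hat\psi(\phi)-\psi(\phi)|$.

This is a version of the standard min-max argument (Liu et al., 2018; Uehara et al., 2020), and Appendix A gives the proof. With labels, $\psi(\phi)$ is estimated by averaging $\phi\,\pi/\pi_{J_i}$, as in the pooled policy-aware baseline of Chen et al. (2020). Our task is to estimate it without labels.

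### 2.3 Estimated Behavior Policies and Hidden Labels

Behavior-agnostic methods model a state-action ratio or an action-value function (Nachum et al., 2019; Uehara et al., 2020; Kallus & Uehara, 2022). Here the state-action ratio is $\omega^*\pi/\pi_0$, so a model for it includes a model for (1). Optimal ways of combining several loggers are known for contextual bandits (Kallus et al., 2021). In that setting the contexts do not depend on the logger, and the mixed policy is simply $\sum_jw_j\pi_j$.

The closest work on unlabeled trajectories clusters them first. Kausik et al. (2023) and Lee et al. (2026) give clustering guarantees for finite state spaces, with trajectory lengths that grow as the separation between components shrinks. Kausik et al. (2024) apply clustering to policy evaluation when the label also changes the dynamics, and show that trajectories of length $\Omega(\tau)$ are needed in that model. Our lower bound has a single MDP and known policies. Our upper bounds use the shared dynamics to dispense with both separation and finiteness.

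Our obstacle is a form of the initial conditions problem of Heckman (1981). Our correction is related to the split-panel jackknife (Dhaene & Jochmans, 2015) and to iterated bias correction (Dhaene & Weidner, 2023). The idea of adding noise and extrapolating to "minus one" copy of it comes from SIMEX (Cook & Stefanski, 1994). To our knowledge, the reduction to closed loops and the resulting guarantees are new.

## 3 Short Trajectories

**Theorem 1.** For every $T\ge1$ and every even $n$, there are a finite state space, two actions, policies $\pi,\pi_1,\pi_2$ and two-element classes $\Omega,\mathcal V$ with the following property. For every estimator $\hat R$, there are an MDP and labels with $w_1=w_2=1/2$ such that Assumptions 1 and 2 hold with
$$K=B=2,\qquad\tau=4T+2,\qquad H=4\tau,$$
and $\mathbb E|\hat R-R_\pi|\ge10^{-4}$.

With labels, the error on these instances is $O(n^{-1/2})$ for fixed $T$. The case $T=1$ shows that an additional assumption, such as the model for $\pi_0$ used by EMP, is unavoidable for pooled independent transitions.

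The proof is in Appendix B. The MDP stores one action in the name of a state and reads it back $T$ steps later. The stored action carries information about the label, and so it confounds the later action. Hiding a sign in a large covariate space is the device of Robins & Ritov (1997).

## 4 EPL for Known Behavior Policies

### 4.1 EPL Method

Set
$$k=\lceil\log_2(4N)\rceil,\qquad\varepsilon=2^{-k},\qquad g=12k\tau,\qquad T_0=C_0\,m\tau k^6.$$
The constant $C_0=2\cdot10^6$ suffices; we have not optimized it. From now on $T\ge T_0$.

A *list* consists of $M\le2m$ policies $\mu_1,\dots,\mu_M$ satisfying Assumption 1, with weights $v_l\ge\varepsilon$ that sum to one. Repetitions are allowed. The *true list* is $(\pi_j,w_j)_{j\le m}$. The *log-likelihood vector* of a set of time steps has coordinates $\sum_t\log\mu_l(a_t|s_t)$. For such vectors $\ell$ and $y$, define
$$\sigma(\ell)_l=\frac{v_le^{\ell_l}}{\sum_iv_ie^{\ell_i}},\qquad\Delta_yf(\ell)=f(\ell+y)-f(\ell).$$
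If the denominator vanishes, set $\sigma(\ell)=v$.

Divide a trajectory into *blocks* of $g$ transitions, and let $b=\lfloor T/g\rfloor-k-(k^2-1)$.

- The first $b+k$ blocks form the *main path*, with log-likelihood vector $\ell_{\rm main}$.
- Blocks $k+1,\dots,b$ form its *interior* $I$, which has $T'\ge T/2$ transitions.
- After the main path come $k-1$ *side paths* of $k$ blocks, each preceded by one discarded block. Their log-likelihood vectors are $Y_1,\dots,Y_{k-1}$.

The extrapolated posterior label of the trajectory is
$$\lambda=\sum_{q=0}^{k-1}(-1)^q\,\Delta_{Y_1}\cdots\Delta_{Y_q}\,\sigma(\ell_{\rm main})\in\mathbb R^M.\tag{3}$$
Its coordinates sum to one but may be negative. It is a linear combination of $2^{k-1}<4N$ values of $\sigma$, and the absolute values of the coefficients sum to at most $1/\varepsilon$.

**Proposition 2.** Use the true list, and let $\mathbb E_j$ refer to a trajectory with label $j$. Then $\mathbb E_j\|\lambda\|_1^2\le C$ for all $j$. For every function $h$ of the interior with values in $[-1,1]^m$,
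$$\Big|\sum_jw_j\,\mathbb E_j\langle\lambda,h\rangle-\sum_jw_j\,\mathbb E_j\,h_j\Big|\le\frac CN.$$

So $\lambda$ can replace the indicator vector of the true label in any bounded statistic of the interior. We apply this to
$$F_l(\phi)=\frac1{T'}\sum_{t\in I}\frac{\pi(a_t|s_t)}{\mu_l(a_t|s_t)}\phi(o_t),$$
with $0/0=0$. Using superscripts for trajectories, the EPL estimate and the estimate that sees the labels are
$$\hat\psi(\phi)=\frac1n\sum_i\langle\lambda^{(i)},F^{(i)}(\phi)\rangle,\qquad\tilde\psi(\phi)=\frac1n\sum_iF^{(i)}_{J_i}(\phi).$$

**Theorem 2.** Under Assumptions 1 and 2, if $T\ge T_0$, then
$$\mathbb E\max_{\phi\in\Phi}|\hat\psi(\phi)-\tilde\psi(\phi)|\le CK\sqrt{\frac{L\log N}N}.$$
Consequently, the solution of (2) satisfies
$$\mathbb E|\hat R-R_\pi|\le C\,BHK\sqrt{\frac{(\tau+\log N)L}N}.$$

With $\tilde\psi$ in (2), the corresponding bound is $CBHK\sqrt{\tau L/N}$. Proposition 2 and Theorem 2 are proved in Appendix D.

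### 4.2 Why Extrapolation Removes the Bias

The true posterior of the label is proportional to $w_jd_j(s_0)e^{\ell_j}$. The first term of (3) omits the unknown factor $d_j(s_0)$, and this causes bias even under fast mixing.

For an example, take two equally weighted policies. An idle state leads to a state $x$ with probability $1/T$. At $x$, policy $j$ plays action $j$, which leads to a state $y_j$ and then back to idle. The policies also play different deterministic actions at $y_1$, and they agree elsewhere. The mixing time is $O(1)$. Averaged over the two labels, the uncorrected posterior of label 1 has mean
$$\tfrac12+\tfrac14\Pr\nolimits_1(s_0=y_1\text{ and no action at }x\text{ is observed})=\tfrac12+\Theta(1/T).$$
More trajectories do not reduce this bias.

A closed loop has no initial state, so it has no omitted factor. To define loops, fix a policy $\mu_j$ of a list, with kernel $P_j$ and stationary distribution $d_j$. A *bridge* from $u$ to $u'$ is a block generated by $\mu_j$, conditioned on these endpoints. If $P_j^g(u,u')=0$, it is a dummy symbol with log-likelihood vector zero.

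An *ideal path* of $q$ blocks is obtained by drawing $u_0,\dots,u_q$ independently from $d_j$ and joining consecutive points by conditionally independent bridges. An *ideal cycle* is defined in the same way, except that $u_q=u_0$. Let $Q_j$ be the law of the ideal cycle of $b$ blocks, and let $\ell_{\rm cyc}$ be its log-likelihood vector. Its interior again consists of blocks $k+1,\dots,b$. Functions of the interior are set to zero if it contains a dummy.

**Lemma 1 (Bayes' rule on cycles).** For any list, with $\bar Q=\sum_jv_jQ_j$,
$$\sum_l\big\|\sigma(\ell_{\rm cyc})_l\,\bar Q-v_lQ_l\big\|_1\le C\varepsilon.$$

**Lemma 2 (closing the path).** Let a stationary trajectory of length between $T_0$ and $N$ be generated by the policy $\mu_j$ of a list. Then $\mathbb E\|\lambda\|_1^2\le C$. For every function $h$ of the interior with values in $[-1,1]^M$,
$$\big|\mathbb E\langle\lambda,h\rangle-\mathbb E_{Q_j}\langle\sigma(\ell_{\rm cyc}),h\rangle\big|\le C\varepsilon.$$

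Both lemmas are proved in Appendix C. The proof of Lemma 2 shows that $\sigma$ cannot distinguish a path of $b+k$ blocks from a cycle of $b$ blocks together with a separate path of $k$ blocks. That separate path has the same law as a side path, and the alternating sum (3) removes it.

## 5 EPL for Unknown Behavior Policies

Now suppose we know only that there are at most $m\le n$ behavior policies, all in a finite class $\Pi$. Let $\Theta$ be the set of lists of at most $m$ members of $\Pi$ whose weights are positive multiples of $1/n$. Then $|\Theta|\le(2n|\Pi|)^m$, and $\Theta$ contains the true list $\theta^*$.

Cut each trajectory into $\max\{1,\lfloor T/(T_0+g)\rfloor\}$ pieces of length $T_0$, separated by $g$ transitions. For $\theta,\theta'\in\Theta$, concatenate the two lists, halve their weights, and compute (3) on each piece. Define two averages over the pieces:

- $\hat\Psi_\phi(\theta,\theta')$ is the average of $\langle\lambda,F(\phi)\rangle$.
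- $\hat D(\theta,\theta')$ is the average of the sum of $\lambda$ over the entries of $\theta$ minus its sum over the entries of $\theta'$.

In the spirit of estimation by pairwise tests (Birgé, 1983; Baraud et al., 2017), solve
$$(\hat\theta,\hat\psi)\in\arg\min_{\theta\in\Theta,\;z\in[-1,1]^\Phi}\ \max_{\theta'\in\Theta,\;\phi\in\Phi}\Big\{\frac{(z_\phi-\hat\Psi_\phi(\theta,\theta'))^2}{8K^2}-\hat D(\theta,\theta')\Big\},\tag{4}$$
and use $\hat\psi$ in (2).

**Theorem 3.** Suppose that every member of $\Pi$ satisfies Assumption 1, that Assumption 2 holds, and that $T\ge T_0$. Then
$$\mathbb E|\hat R-R_\pi|\le C\,BHK\left(\frac{T_0\,\big(m\log(2n|\Pi|)+L\big)}N\right)^{1/4}.$$

The proof is in Appendix E. The theorem needs a model for the individual behavior policies but none for their mixture (1). It does not require the list $\theta^*$ to be identifiable.

## 6 Conclusion

State-based off-policy evaluation can fail on unlabeled data when trajectories are shorter than the mixing time. For a fixed number of known policies with known proportions, a polylogarithmic multiple of that length restores the labeled guarantee up to a logarithm.

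Two questions remain. The necessary and sufficient trajectory lengths differ by a factor of order $m\log^6N$, and we do not know whether the factor $m$ is needed. For unknown policies, we do not know whether $N^{-1/4}$ can be improved to $N^{-1/2}$, or whether the search in (4) can be made efficient.

## A Proof of Proposition 1

Let $\zeta=3BH\max_\Phi|\hat\psi-\psi|$. Stationarity gives $\psi(\omega^*)=1$ and $\psi(\omega^*\delta_V)=R_\pi$ for every $V$. So the minimum in (2) is at most $2\zeta$. The equation for $V^*$ gives $\psi(\hat\omega\delta_{V^*})=R_\pi\psi(\hat\omega)$. Since $|R_\pi|\le1$,
$$|\hat R-R_\pi|\le|\hat R-\hat\psi(\hat\omega\delta_{V^*})|+|\hat\psi(\hat\omega)-1|+2\zeta\le4\zeta.\qquad\square$$

## B Proof of Theorem 1

**The instances.** Let $\delta=1/10$, and let $X$ be a set of $2Z$ names. An instance is indexed by a sign $\kappa$ and a function $\chi:X\to\{\pm1\}$ that takes each value $Z$ times. The actions are $\pm1$.

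The states are *idle*, *write*, corridor states $(x,i)$ and payoff states $[y,i]$, where $x\in X$, $y=\pm1$ and $1\le i\le T$. The reward is $y$ at $[y,i]$ and zero elsewhere. The transitions are as follows.

- *Idle* moves to *write* with probability $1/(2T+2)$ and otherwise stays.
- At *write*, action $a$ leads to $(x,1)$, with $x$ uniform on $\chi^{-1}(a)$.
- For $i<T$, $(x,i)$ leads to $(x,i+1)$ and $[y,i]$ leads to $[y,i+1]$.
- At the *read* state $(x,T)$, action $a'$ leads to $[y,1]$, where $y$ has mean $\kappa(a'\chi(x)-\delta^2)/2$.
- The state $[y,T]$ leads to *idle*.

The target policy is uniform. Index the behavior policies by $J=\pm1$. Under $\pi_J$, the action has mean $\delta J$ at the write and read states and is uniform elsewhere. Overlap holds with $K=2$.

**The assumptions.** From any state and under any policy, the chain is idle after $2T+1$ steps with probability at least $(1-\frac1{2T+2})^{2T+1}\ge1/e$. Since $(1-1/e)^2<1/2$, we may take $\tau=4T+2$.

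The *phase* of a state is what remains after deleting $x$ and $y$. It evolves in the same way under all policies, and each non-idle phase has stationary mass $1/(4T+3)$. The payoff sign has mean zero under each $\pi_J$ and mean $-\kappa\delta^2/2$ under $\pi$. Hence
$$R_\pi=-\kappa\,\frac{\delta^2T}{2(4T+3)},\qquad|R_\pi|\ge\frac1{1400}.$$

Names are uniform under both $d_0$ and the stationary distribution of $\pi$. So $\omega^*$ equals $1-y\kappa\delta^2/2$ at $[y,i]$ and equals one elsewhere.

Under $\pi$, the process with names erased is a Markov chain whose kernel does not involve $\chi$. Therefore $V^*=\sum_{t\ge0}(P_\pi^tr-R_\pi)$ does not depend on $\chi$, and $|V^*|\le4\tau$. The two values of $\kappa$ give the classes $\Omega$ and $\mathcal V$.

**Erasing the names.** Draw $\chi$ uniformly, and draw the labels uniformly among balanced assignments. Call the data with names erased the *reduced data*. They are independent of $\chi$.

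A trajectory shows at most one name. Given the reduced data, the observed names are distinct with probability at least $1-n^2/Z$. When distinct, they form a uniform tuple of distinct names, because the law of $\chi$ is invariant under permutations of $X$. So for each $\kappa$, the data are within total variation $n^2/Z$ of a fixed randomization of the reduced data.

**Independent labels.** Suppose for the moment that the labels are independent fair signs. Write and read actions are at least $T$ steps apart, so a trajectory contains at most one of them.

If it contains no read action, any visible payoff sign is uniform and independent of the rest, given $J$. If it contains a read action $a'$, it also contains the resulting $y$, and
$$\Pr(a',y\mid J)=\tfrac14(1+\delta Ja')\Big(1+\tfrac{y\kappa}2(\delta Ja'-\delta^2)\Big)=\tfrac14\Big(1+\delta Ja'\big(1+\tfrac{y\kappa}2(1-\delta^2)\big)\Big).$$
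The average over $J$ is $1/4$. Thus the reduced data have a law $\bar P$ that does not depend on $\kappa$. Given these data, the labels are independent, with probabilities in $[0.4,0.6]$.

**Balanced labels.** Conditioning on balance gives the reduced data the density
$$\rho_\kappa=\Pr\nolimits_\kappa(\text{balance}\mid\text{reduced data})/\Pr(\text{balance})$$
with respect to $\bar P$. The denominator is at least $(2n)^{-1/2}$.

For $|t|\le\pi$ we have $|1-p+pe^{it}|\le\exp(-2p(1-p)t^2/\pi^2)$. By Fourier inversion, the numerator is at most $\sqrt{\pi/(8\cdot0.24\,n)}$. Hence $\rho_\kappa\le1.81$, and
$$\int\min(\rho_+,\rho_-)\,d\bar P=2-\int\max(\rho_+,\rho_-)\,d\bar P\ge0.19.$$
For large $Z$, the two laws of the full data therefore have overlap at least $0.18$. The two values of $R_\pi$ differ by at least $2/1400$. So the Bayes risk under a fair $\kappa$ is at least $0.18/1400>10^{-4}$. $\square$

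## C Proofs of the Lemmas

### C.1 Preliminaries

Put $\alpha=2^{-g/\tau}=\varepsilon^{12}$ and $\Lambda=\log(1/\varepsilon)$. Each of $M$, $b$ and $T$ is at most $1/\varepsilon$. Fix the generating policy $\mu_j$. We use three facts.

**(F1)** An ideal path of $q$ blocks is within total variation $q\alpha$ of $q$ consecutive blocks of the stationary chain. To see this, couple the endpoints one at a time. Given the endpoints, both laws consist of independent bridges.

**(F2)** Families of ideal blocks with no endpoint variable in common are independent. Deleting one or more blocks from an ideal path or cycle leaves independent ideal paths.

**(F3)** For the actual chain, the product of $\mu_l(a_t|s_t)/\mu_j(a_t|s_t)$ over any fixed set of steps has mean at most one. This also holds conditionally on the history before the first of these actions.

Let $x_1,x_2,\dots$ be the log-likelihood ratios of $\mu_l$ to $\mu_j$ over successive blocks, or over successive single steps. For $x\in[-\infty,\infty)$,
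$$\exp\big(x/2+\min(1,x^2)/9\big)\le(1+e^x)/2,$$
because $\log\cosh(x/2)\ge\min(1,x^2)/9$. By (F3), $\prod_i(1+e^{x_i})/2$ has mean at most one. So for the actual chain, with probability at least $1-\varepsilon^4$,
$$\tfrac12\sum_ix_i+\tfrac19\sum_i\min(1,x_i^2)\le4\Lambda.\tag{5}$$

**Lemma 3.** Let $q\le k$, and let $\ell,y_1,\dots,y_q\in[-\infty,\infty)^M$ have $j$-th coordinate zero. Then
$$\|\Delta_{y_1}\cdots\Delta_{y_q}\sigma(\ell)\|_1\le3\prod_{i=1}^q\min(2,\,3k\|y_i\|_\infty).$$

*Proof.* Expand each difference whose factor equals 2 and use the triangle inequality. It remains to treat finite nonzero $y_i$ at an arbitrary base point $\ell'$.

Let $p=\sigma(\ell')$ and $\xi=\sum_iz_iy_i$, with complex $|z_i|\le1/(3k\|y_i\|_\infty)$. Then $\|\xi\|_\infty\le1/3$, so $|e^{\xi_l}-1|\le1/2$. Hence $\sigma(\ell'+\xi)=(p_le^{\xi_l}/\sum_ip_ie^{\xi_i})_l$ is holomorphic on this polydisc, with $\ell_1$ norm at most 3.

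Cauchy's formula bounds the norm of its mixed derivative at $z=0$ by $3\prod_i3k\|y_i\|_\infty$, uniformly in $\ell'$. The mixed difference is the integral of such derivatives over the unit cube. $\square$

### C.2 Proof of Lemma 1

Write $p_l=\exp((\ell_{\rm cyc})_l)$, which is positive $Q_l$-almost surely. Define the signed measures
$$\Gamma_{jl}=\frac{p_lQ_j-p_jQ_l}{p_j+p_l},$$
with value zero where the denominator vanishes. A direct calculation gives
$$\sigma_l\bar Q-v_lQ_l=\sum_j(v_l\sigma_j+v_j\sigma_l)\,\Gamma_{jl}.$$
So the sum in the lemma is at most $2M\max_{j,l}\|\Gamma_{jl}\|_1$. With $\beta=\varepsilon^4$, it suffices to show that $\|\Gamma_{jl}\|_1\le Cb\beta$.

Call $(u,u')$ *$j$-bad* if $|P_j^g(u,u')-d_j(u')|>\beta d_j(u')$. For each $u$, the set of such $u'$ has $d_j$-measure at most $2\alpha/\beta=2\beta^2$, and $P_j^g(u,\cdot)$-measure at most $3\beta^2$. Let $G_j$ be the set of cycles with no dummy and no block with $j$-bad endpoints. Under $Q_j$, a dummy has $j$-bad endpoints. Hence $Q_j(G_j^c)\le2b\beta^2$.

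*On $G_j\cap G_l$.* For a cycle $c$, put $\nu_j(c)=p_j(c)\prod_tP(s_{t+1}|s_t,a_t)$. For $c\in G_j$, either $\nu_j(c)$ and $Q_j(c)$ both vanish, or
$$\frac{\nu_j(c)}{Q_j(c)}=\prod_{i=1}^b\frac{P_j^g(u_{i-1},u_i)}{d_j(u_i)}\in[1-2b\beta,\,1+2b\beta].$$
The dynamics are shared, so $p_l\nu_j=p_j\nu_l$. Thus $|\Gamma_{jl}|\le|Q_j-\nu_j|+|Q_l-\nu_l|$, which has mass at most $4b\beta$ on $G_j\cap G_l$.

*Off $G_j\cap G_l$.* We use
$$|\Gamma_{jl}|\le\min(1,p_l/p_j)\,Q_j+\min(1,p_j/p_l)\,Q_l.$$
By symmetry it suffices to bound the first term. Its mass on $G_j^c$ is at most $2b\beta^2$.

On $G_j\setminus G_l$, some block $i$ is not a dummy and has $l$-bad endpoints; call this event $A_i$. Factor $p_l/p_j=\varrho_i\varrho_{-i}$ into the ratio on block $i$ and the ratio on the other blocks. Then
$$\mathbb E_{Q_j}[\min(1,\varrho_i\varrho_{-i})\mathbf 1_{A_i}]\le Q_j(\varrho_{-i}>1/\beta)+\mathbb E_{Q_j}[\min(1,\varrho_i/\beta)\mathbf 1_{A_i}].$$
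By (F1)–(F3), the first term is at most $\beta+b\alpha$. For an actual block, a change of measure from $\mu_j$ to $\mu_l$ gives $\mathbb E[\varrho_i\mathbf 1_{A_i}]\le3\beta^2$. So by (F1), the second term is at most $3\beta+\alpha$. Summing over $i$ and using $b\alpha\le\beta$ gives $Cb\beta$. $\square$

### C.3 Proof of Lemma 2

Since $\|\lambda\|_1\le1/\varepsilon$, (F1) lets us replace the whole trajectory by an ideal path, at a cost $O(\varepsilon^9)$ in both claims. Call this law $\mathbb P$.

Define a second law $\mathbb P'$ as follows. Blocks $1,\dots,b$ form an ideal cycle. Blocks $b+1,\dots,b+k$ and the side paths form independent ideal paths, independent of the cycle. By (F2), the interior has the same marginal law under $\mathbb P$ and $\mathbb P'$. So does the family of all used blocks outside the interior.

Subtract the $j$-th coordinate from every log-likelihood vector, which does not change $\sigma$. Let $x_i$ be the vector of block $i$, and let $\ell_I$ be that of the interior. Put
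$$X_i=x_i+x_{b+i}\ \ (1\le i\le k),\qquad Y_0=\sum_{i=1}^kx_{b+i},\qquad\ell_{\rm cyc}=\sum_{i=1}^bx_i.$$
Then $\ell_{\rm main}=\ell_I+\sum_iX_i=\ell_{\rm cyc}+Y_0$.

A *vertex* is a vector of one of two forms:

- $\ell_I+\sum_{i\in U}X_i+\sum_{i\in U'}Y_i$, with $U\subseteq\{1,\dots,k\}$ and $U'\subseteq\{1,\dots,k-1\}$;
- $\ell_{\rm cyc}+\sum_{i\in U}Y_i$, with $U\subseteq\{0,\dots,k-1\}$.

There are at most $\varepsilon^{-2}$ vertices. Each is $\ell_I$ plus a sum over a fixed set of blocks outside the interior.

**Step 1: distant policies are negligible.** Let $\eta=1/(144Mk^4)$. The choice of $T_0$ ensures $(b-k)\eta\ge240k$. Call an index $l$ *near* if $\mathbb E\min(1,x_{1,l}^2)\le\eta$, and *far* otherwise. The index $j$ is near. Let $\mathcal E$ be the event that both of the following hold:

(a) at every vertex $\ell$, all coordinates of the sum added to $\ell_I$ are at most $6\Lambda$;

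(b) $\ell_{I,l}\le-10\Lambda$ for every far $l$.

By (F1), (F3) and a union bound, (a) fails with probability at most $\varepsilon^{-2}M\varepsilon^6+T\alpha\le2\varepsilon^3$.

For (b), alternate interior blocks are i.i.d. For far $l$, the sum of $\min(1,x_{i,l}^2)$ over these blocks has mean at least $120k$. By Chernoff's bound, it exceeds $60k\ge81\Lambda$ with probability at least $1-e^{-15k}$. Then (5) gives $\ell_{I,l}\le8\Lambda-18\Lambda$. By (F1) and a union bound over $l$, the event $\mathcal E$ fails with probability at most $C\varepsilon^3$ under either law.

On $\mathcal E$, the far coordinates of $\sigma$ have total mass at most $\varepsilon^4/v_j\le\varepsilon^3$ at every vertex. So $\sigma$ is within $2\varepsilon^3$ in $\ell_1$ of its normalized restriction to the near indices. Put
$$\gamma(y)=\min\big(2,\ 3k\max_{l\text{ near}}|y_l|\big).$$
Apply Lemma 3 to the restriction. For any difference of order $q\le k$ whose evaluation points are vertices,
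$$\|\Delta_{y_1}\cdots\Delta_{y_q}\sigma(\ell)\|_1\le3\prod_i\gamma(y_i)+2^q\big(2\varepsilon^3+\mathbf 1_{\mathcal E^c}\big).\tag{6}$$
The last term has expectation at most $C\varepsilon^2$.

**Step 2: near policies give small differences.** For one block, $\mathbb E\min(1,\max_{l\text{ near}}x_{i,l}^2)\le M\eta$. If $y$ is a sum of at most $k$ block vectors, then $\gamma(y)$ is at most $3k$ times the sum of $\min(1,\max_{l\text{ near}}|x_{i,l}|)$ over those blocks. Hence
$$\|\gamma(y)\|_{L^2}\le3k^2\sqrt{M\eta}=\tfrac14.\tag{7}$$
This applies to each $X_i$ and each $Y_i$. The $Y_i$ are independent, so (3), (6) and (7) give
$$\big(\mathbb E\|\lambda\|_1^2\big)^{1/2}\le3\sum_{q\ge0}4^{-q}+C\varepsilon^{1/2}\le C.$$
This is the first claim.

Under either law, the $X_i$ with odd $i$ are independent, and so are those with even $i$. Cauchy–Schwarz between the two families and (7) give $\mathbb E\prod_{i\le k}\gamma(X_i)\le4^{-k}=\varepsilon^2$. Thus, for $y=\sum_{i\in U'}Y_i$, under either law,
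$$\mathbb E\,\|\Delta_{X_1}\cdots\Delta_{X_k}\sigma(\ell_I+y)\|_1\le C\varepsilon^2.\tag{8}$$

**Step 3: a long path acts as a cycle plus a short path.** Fix $U'$ and the corresponding $y$, and set
$$f(U)=\Big\langle\sigma\Big(\ell_I+\sum_{i\in U}X_i+y\Big),h\Big\rangle.$$
We claim that $\mathbb Ef(U)=\mathbb E'f(U)$ whenever $U\ne\{1,\dots,k\}$.

Choose $i\notin U$, and delete blocks $i$ and $b+i$. By (F2), the first $b+k$ blocks fall into three independent ideal paths, some possibly empty:
$$\begin{aligned}\mathbb P:&\quad(1,\dots,i-1),&&(i+1,\dots,b,\ b+1,\dots,b+i-1),&&(b+i+1,\dots,b+k);\\ \mathbb P':&\quad(b+1,\dots,b+i-1),&&(i+1,\dots,b,\ 1,\dots,i-1),&&(b+i+1,\dots,b+k).\end{aligned}$$
Exchanging blocks $q$ and $b+q$ for every $q<i$ carries one law to the other. The exchange leaves the interior and every $X_q$ with $q\ne i$ unchanged. The side paths are independent of these blocks under both laws. This proves the claim.

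Now expand
$$\langle\Delta_{X_1}\cdots\Delta_{X_k}\sigma(\ell_I+y),h\rangle=\sum_U(-1)^{k-|U|}f(U).$$
In the difference of the two expectations, only the full set $U$ survives. By (8),
$$\big|(\mathbb E-\mathbb E')\langle\sigma(\ell_{\rm main}+y),h\rangle\big|\le C\varepsilon^2.$$
The coefficients in (3) have total absolute value at most $1/\varepsilon$. Hence $|(\mathbb E-\mathbb E')\langle\lambda,h\rangle|\le C\varepsilon$.

**Step 4: removing the short path.** Under $\mathbb P'$, the vectors $Y_0,\dots,Y_{k-1}$ are i.i.d. and independent of the cycle. For $0\le q\le k$, let
$$a_q=\mathbb E'\langle\Delta_{Y_0}\cdots\Delta_{Y_{q-1}}\sigma(\ell_{\rm cyc}),h\rangle.$$
Shifting the argument by $Y_0$ is the operator $1+\Delta_{Y_0}$. So exchangeability gives
$$\mathbb E'\langle\lambda,h\rangle=\sum_{q=0}^{k-1}(-1)^q(a_q+a_{q+1})=a_0+(-1)^{k-1}a_k.$$
Here $a_0=\mathbb E_{Q_j}\langle\sigma(\ell_{\rm cyc}),h\rangle$, and $|a_k|\le C\varepsilon^2$ by (6) and (7). $\square$

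## D Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* The moment bound is part of Lemma 2. Applying Lemma 2, Lemma 1 and (F1) in turn,
$$\sum_jw_j\mathbb E_j\langle\lambda,h\rangle=\sum_l\int h_l\sigma_l\,d\bar Q+O(\varepsilon)=\sum_lw_l\mathbb E_{Q_l}h_l+O(\varepsilon)=\sum_lw_l\mathbb E_lh_l+O(\varepsilon).$$
Finally, $\varepsilon\le1/N$. $\square$

We use a standard maximal inequality. Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\mathbb R^p$ with $\|\xi_i\|_\infty\le W_i$. Symmetrization and the sub-Gaussian bound for Rademacher sums give
$$\mathbb E\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|_\infty\le2\sqrt{2\log(2p)\sum_i\mathbb EW_i^2}.\tag{9}$$

*Proof of Theorem 2.* Consider one trajectory with label $j$, and let $\xi(\phi)=\langle\lambda,F(\phi)\rangle-F_j(\phi)$. Put $x_{t,l}=\log(\pi_l/\pi_j)(a_t|s_t)$. Overlap gives, at the observed pair $(s_t,a_t)$,
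$$|\pi/\pi_l-\pi/\pi_j|\le K\min(1,|x_{t,l}|).$$
The coordinates of $\lambda$ sum to one, so
$$\max_\phi|\xi(\phi)|\le KW,\qquad W=\sum_l|\lambda_l|\,\rho_l,\qquad\rho_l=\frac1{T'}\sum_{t\in I}\min(1,|x_{t,l}|).$$

With probability at least $1-C\varepsilon^3$, event (a) of Appendix C.3 holds and (5) holds for the single steps of the interior, for every $l$. On this event there are two kinds of indices.

- Those with $\ell_{I,l}\le-10\Lambda$ have total posterior mass at most $\varepsilon^3$ at every vertex. They contribute at most $\varepsilon^2$ to $W$.
- For the others, (5) gives $\sum_{t\in I}\min(1,x_{t,l}^2)\le81\Lambda$. By Cauchy–Schwarz, $\rho_l\le\sqrt{81\Lambda/T'}$.

Off this event, $W\le1/\varepsilon$. Since $\mathbb E\|\lambda\|_1^2\le C$, we obtain $\mathbb EW^2\le Ck/T+C\varepsilon\le Ck/T$.

Proposition 2 with $h=F(\phi)/K$ gives $|\mathbb E\hat\psi(\phi)-\mathbb E\tilde\psi(\phi)|\le CK/N$. Now (9) yields
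$$\mathbb E\max_\Phi|\hat\psi-\tilde\psi|\le CK\sqrt{kL/N},$$
which is the first claim.

By overlap, $\mathbb E\tilde\psi=\psi$. We use the bounded differences inequality of Paulin (2015) in the following form. For a Markov chain with total variation mixing time $t_{\rm mix}$, an average over $T'$ steps of a function bounded by $K$ deviates from its mean by more than $u$ with probability at most $2\exp(-T'u^2/(18K^2t_{\rm mix}))$.

The chain of transitions has $t_{\rm mix}\le2\tau+1$, and the trajectories are independent. So $\tilde\psi(\phi)-\psi(\phi)$ is sub-Gaussian with variance proxy $CK^2\tau/N$, and
$$\mathbb E\max_\Phi|\tilde\psi-\psi|\le CK\sqrt{\tau L/N}.$$
Proposition 1 completes the proof. $\square$

## E Proof of Theorem 3

There are $n'\ge N/(4T_0)$ pieces, and their label proportions are $w$. Their joint law is within total variation $N\alpha$ of that of independent stationary pieces. Since $|\hat\psi-\psi|\le2$, we may assume independence. Note that $\hat\Psi_\phi$ is symmetric in its two arguments and $\hat D$ is antisymmetric. Only pairs containing $\theta^*$ will be used, and Lemmas 1 and 2 apply to those pairs.

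For $\theta\in\Theta$, let $Q_\theta$ be the weighted mixture of its cycle laws, and write $Q_*=Q_{\theta^*}$. The concatenation of $\theta^*$ and $\theta$ has $\bar Q=(Q_*+Q_\theta)/2$. Define
$$D(\theta)=\sum_cQ_*\,\frac{Q_*-Q_\theta}{Q_*+Q_\theta}=\frac12\sum_c\frac{(Q_*-Q_\theta)^2}{Q_*+Q_\theta},$$
where the sums run over cycles. The two expressions agree because both measures have mass one. Cauchy–Schwarz gives $\|Q_*-Q_\theta\|_1\le2\sqrt{D(\theta)}$.

**The mean of $\hat D$.** Let $h$ equal $+1$ on the entries of $\theta^*$ and $-1$ on those of $\theta$. By Lemma 1, $\langle\sigma,h\rangle\bar Q$ is within $C\varepsilon$ of $(Q_*-Q_\theta)/2$ in $\ell_1$. Multiply by $Q_*/\bar Q\le2$, sum over cycles, and apply Lemma 2. This gives
$$|\mathbb E\hat D(\theta^*,\theta)-D(\theta)|\le C\varepsilon.$$

**The mean of $\hat\Psi$.** By Lemma 2, $\mathbb E\hat\Psi_\phi(\theta^*,\theta)=\mathbb E_{Q_*}\langle\sigma,F(\phi)\rangle+O(K\varepsilon)$. Replacing $Q_*$ by $\bar Q$ changes this by at most $K\sqrt{D(\theta)}$.

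Let $\psi_\theta$ be defined like $\psi$, with $d_0$ replaced by the mixture $d_\theta$ of the stationary distributions in $\theta$. Lemma 1 and (F1) give
$$\mathbb E_{\bar Q}\langle\sigma,F(\phi)\rangle=\tfrac12\big(\psi(\phi)+\psi_\theta(\phi)\big)+O(K\varepsilon).$$
By (F1), the first state of a cycle drawn from $Q_\theta$ has law $d_\theta$, up to total variation $\alpha$. So $|\psi_\theta(\phi)-\psi(\phi)|\le\|d_\theta-d_0\|_1\le2\sqrt{D(\theta)}+C\varepsilon$. Since $K\ge1$,
$$|\mathbb E\hat\Psi_\phi(\theta^*,\theta)-\psi(\phi)|\le2K\sqrt{D(\theta)}+CK\varepsilon.$$

**The min-max step.** Let $\zeta\ge0$ be the least number such that, for all $\theta$ and $\phi$,
$$|\hat D(\theta^*,\theta)-D(\theta)|\le\zeta,\qquad|\hat\Psi_\phi(\theta^*,\theta)-\psi(\phi)|\le2K\sqrt{D(\theta)}+K\zeta.$$
To bound $\zeta$ we need concentration that is uniform in $\theta$. The vector $\lambda$ depends on $\theta$, and Lemma 2 bounds its second moment for each $\theta$ separately. We therefore take the averages in the definitions of $\hat D$ and $\hat\Psi_\phi/K$ to be *truncated* averages: each summand is clipped to $[-A,A]$, where
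$$A=\sqrt{n'/L'},\qquad L'=m\log(2n|\Pi|)+L.$$
This is part of the definition of estimator (4), and it preserves the symmetry of $\hat\Psi$ and the antisymmetry of $\hat D$.

For a pair containing $\theta^*$, each summand has second moment at most $C$. So clipping changes its mean by at most $C/A$. There are at most $|\Theta|(|\Phi|+1)\le e^{L'}$ such averages. Bernstein's inequality and a union bound give
$$\mathbb E\zeta\le C\Big(\varepsilon+\frac1A+\sqrt{\frac{L'}{n'}}+\frac{AL'}{n'}\Big)\le C\sqrt{\frac{L'}{n'}}.$$

At $(\theta^*,\psi)$, the expression in braces in (4) is at most
$$D(\theta')+\zeta^2/4-D(\theta')+\zeta$$
for every $\theta'$ and $\phi$. So the optimal value is at most $\zeta+\zeta^2/4$. At the minimizer, take $\theta'=\theta^*$ and use $-\hat D(\hat\theta,\theta^*)\ge D(\hat\theta)-\zeta$. For every $\phi$,
$$\frac{(\hat\psi(\phi)-\hat\Psi_\phi(\theta^*,\hat\theta))^2}{8K^2}+D(\hat\theta)\le2\zeta+\frac{\zeta^2}4.$$
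Both terms on the left are nonnegative, so $\max_\Phi|\hat\psi-\psi|\le CK(\sqrt\zeta+\zeta)$. This error is also at most 2, and hence at most $CK\sqrt\zeta$. Jensen's inequality, the bound $n'\ge N/(4T_0)$ and Proposition 1 complete the proof. $\square$
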